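\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\abs}[1]{\lvert#1\rvert}
\def\s{{\mathbb S}}
\def\R{{\mathbf R}}
\def\Z{{\mathbf Z}}
\def\E{{\mathbb E}}
\def\e{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\cut}{cut}

\begin{document}

\title{\LARGE\bf Intrinsic dimension of a Euclidean dataset:\\ can any version of it be computed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pestov proposed three axioms for the intrinsic dimension of a dataset, together with a function meant to satisfy them. We show that this function violates the second axiom, replace it, and determine the cost of estimating \emph{any} solution of the axioms on Euclidean data. The reciprocal of our function can be approximated on a dataset in the unit ball of $\R^D$ in time $\exp\exp O(D)$ times a polynomial in the input size. Conversely, for every function obeying the first axiom, it is NP-hard to tell bounded values from arbitrarily large ones, already for $N$ unit vectors or binary strings with $O(\log N)$ coordinates. The double exponential is unavoidable unless 3-SAT has subexponential algorithms. The underlying result is that almost perfectly concentrated data are hard to tell from data forming many almost orthogonal clusters, and the right angle is the exact threshold. The lower bounds use the recent hardness theorem for uniform sparsest cut.
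\end{abstract}

\section{Introduction}

In \cite{Pe07}, Pestov asks three things of an intrinsic dimension. It should be large exactly when the features of a dataset concentrate, it should be continuous in Gromov's distance, and it should be of order $n$ on the sphere $\s^n$. The main theorem of that paper asserts that such a function exists, namely the concentration dimension. Another solution was later given by Hanika, Schneider and Stumme \cite{HSS}. Both involve an optimization over all $1$-Lipschitz functions, and a computationally feasible solution is listed as an unmet goal in \cite{Pe08}.

The axioms leave a great deal of freedom, so the intractability of one formula says little about the others. Moreover, data usually come as vectors or strings, and one might hope that coordinates will help. Our aim is to strengthen the existence theorem to a statement on the complexity of all solutions at once, for data given by coordinates.

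We begin with a correction: the concentration dimension is discontinuous, already on three-point spaces. We use instead the reciprocal of the largest variance of a bounded feature. It satisfies the axioms and takes a value between $n$ and $n+1$ on $\s^n$. A simple algorithm estimates it in time doubly exponential in the number $D$ of coordinates.

The main result, Theorem \ref{th:main}, says that no solution does essentially better. For every function $\partial$ satisfying the first axiom there is a constant $K$ such that, however large $L$ is, telling $\partial(X)\le K$ from $\partial(X)\ge L$ is NP-hard. This holds for sets of $N$ unit vectors, or binary strings, with $D=O(\log N)$. For large $L$, the dependence of the running time on $D$ is exactly $\exp\exp\Theta(D)$, unless 3-SAT has subexponential algorithms. We also address the closing question of \cite{Pe07}, on estimating the Gromov distance to a $k$-point space. For every fixed target space, it is NP-hard to tell whether this distance is near $0$ or near its largest possible value $1$.

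The proof rests on two constructions. The first turns a gap in the edge expansion of a graph into a gap between concentration and clustering. The second rewrites the resulting space as a set of binary strings. It is not an embedding: each point is replaced with a highly concentrated cloud of strings, which features can hardly tell from a single point.

Both constructions are proved here in full. The NP-hardness of the graph problem from which they start is quoted from recent preprints \cite{OAI,Bo}, and is stated as Theorem \ref{th:cut}.

\section{Preliminaries}

\subsection{Spaces, features and datasets}
A \emph{space} is a complete separable metric space $(X,d)$ with a Borel probability measure $\mu$. A \emph{feature} is a $1$-Lipschitz function $X\to\R$. We write $[n]=\{1,\dots,n\}$.

A \emph{binary dataset} is a nonempty subset of $\{0,1\}^D$ with the normalized Hamming distance. A \emph{Euclidean dataset} is a nonempty finite set of rational points of the closed unit ball in $\R^D$. Both carry the normalized counting measure. The \emph{spherical copy} $X^\circ$ of a binary dataset $X$ is its image under
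\[x\mapsto D^{-1/2}\bigl((-1)^{x_1},\dots,(-1)^{x_D}\bigr).\]
It is a Euclidean dataset when $D$ is a perfect square. Strings at distance $d$ become unit vectors with distance $2\sqrt d$ and inner product $1-2d$.

Call a space \emph{$(k,\e,R)$-split} if it contains $k$ Borel sets, the \emph{clusters}, each of measure at least $(1-\e)/k$, such that points of different clusters are at distance at least $R$.

\subsection{Concentration and Gromov distance}
For $\e>0$, the \emph{concentration function} of $X$ is
\[\alpha_X(\e)=1-\inf\{\mu(P_\e)\colon \mu(P)\ge 1/2\},\]
where $P_\e$ is the open $\e$-neighbourhood of the Borel set $P$. A feature deviates from its median by $\e$ or more with probability at most $2\alpha_X(\e)$. A sequence $(X_n)$ is a \emph{L\'evy family} if $\alpha_{X_n}(\e)\to0$ for all $\e>0$.

A \emph{parametrization} of $X$ is a Borel map $[0,1]\to X$ sending Lebesgue measure to $\mu$. Parametrizations of $X$ and $Y$ turn their features into two sets of random variables on $[0,1]$. Take the Hausdorff distance between these sets in the metric
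\[\mathrm{me}_1(f,g)=\inf\{\e>0\colon \Pr[\abs{f-g}>\e]<\e\}.\]
Its infimum over all parametrizations is the \emph{Gromov distance} $d_{conc}(X,Y)$. It satisfies the triangle inequality and is at most $1$. Finite spaces are dense for it \cite{Gr,Sh}, and hence so are finite spaces with rational distances and masses.

\subsection{Two probabilistic tools}
The Efron--Stein inequality \cite{BLM} says that a square-integrable function of independent variables satisfies
\[\Var f\le\sum_i\E\Var_i f,\]
where $\Var_i$ is the variance in the $i$-th variable alone.

We also use the Berry--Esseen theorem in the following form. Let $F$ be binomial with parameters $m,p$, and let $\sigma^2=p(1-p)>0$. Then the distribution function of $(F-mp)/(\sigma\sqrt m)$ is uniformly within $1/(\sigma\sqrt m)$ of the standard normal one.

\subsection{\label{ss:cut}A hard problem on graphs}
The next result comes from OpenAI's reduction for uniform sparsest cut \cite{OAI}. We need the form recorded by Bonnet \cite[Lemma 3]{Bo}, in which the total weight is bounded.

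\begin{theorem}[\cite{OAI,Bo}]
\label{th:cut}
For every integer $h\ge1$ there are a constant $W_0$ and a polynomial-time map from 3-CNF formulas to graphs on $\nu\ge2$ vertices, with nonnegative rational edge weights of total at most $W_0$, having the following properties. If the formula is satisfiable, some cut of weight at most $1$ has at least $\nu/40000$ vertices on each side. Otherwise the cut defined by any vertex set $S$ has weight at least $h\abs S(\nu-\abs S)/\nu^2$.
\end{theorem}

Let us remove the weights. Put $W=\lceil W_0\rceil+1$. Join a pair of vertices of weight $w$ by $\lceil\nu^2w\rceil$ parallel edges; the rounding adds fewer than $\nu^2$ edges in all. Then add loops until there are exactly $W\nu^2$ edges.

In the resulting multigraph $(V,E)$, let $\pi$ be the uniform probability on $V$, and let $\cut(S)$ be the fraction of edges with exactly one end in $S$. A satisfiable formula gives a set $S$ with
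\begin{equation}
\label{eq:yes}
\min\{\pi(S),1-\pi(S)\}\ge\frac1{40000},\qquad \cut(S)\le\frac 2W,
\end{equation}
while an unsatisfiable one gives
\begin{equation}
\label{eq:no}
\cut(S)\ge\frac hW\,\pi(S)(1-\pi(S))\quad\mbox{for all }S\subseteq V.
\end{equation}

\section{Main results}

\subsection{The axioms and the concentration dimension}
Following \cite{Pe07}, an \emph{intrinsic dimension function} assigns to each space a value $\partial(X)\in[0,\infty]$, subject to three axioms.
\begin{enumerate}
\item $\partial(X_n)\to\infty$ if and only if $(X_n)$ is a L\'evy family.
\item $d_{conc}(X_n,X)\to0$ implies $\partial(X_n)\to\partial(X)$.
\item $\partial(\s^n)=\Theta(n)$.
\end{enumerate}
Theorem 4 of \cite{Pe07} states that the concentration dimension
\[\dim_\alpha(X)=\Bigl(2\int_0^1\alpha_X(\e)\,d\e\Bigr)^{-2}\]
is such a function. The proof of Axiom 2 is not included there, and this axiom in fact fails.

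\begin{example}
For $\abs\delta<1/8$, let $X_\delta=\{0,\frac12,1\}\subset\R$ carry the masses $\frac12+\delta$, $\frac14-\delta$, $\frac14$. The spaces $X_\delta$ and $X_0$ have parametrizations agreeing off a set of measure $\abs\delta$, so $d_{conc}(X_\delta,X_0)\le\abs\delta$.

On $(0,\frac12]$ the concentration function of $X_\delta$ equals $\frac12-\abs\delta$. Now let $\frac12<\e\le1$. If $\delta>0$, the sets of measure at least $\frac12$ are those containing $0$, and $\alpha_{X_\delta}(\e)=\frac14$. If $\delta<0$, each such set has at least two points, and $\alpha_{X_\delta}(\e)=0$. Hence
\[\lim_{\delta\downarrow0}\dim_\alpha(X_\delta)=\frac{16}9,\qquad
\lim_{\delta\uparrow0}\dim_\alpha(X_\delta)=4.\]
\end{example}

\subsection{Example: spread dimension}
The jump above is caused by the median, so we work with the variance instead. Put
\[\spr(X)=\sup\{\Var f\colon f\colon X\to[-1,1]\mbox{ is a feature}\},\]
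and $\dim_{spr}(X)=1/\spr(X)$. The quantity $\spr$ is a truncated form of the spread constant of Alon, Boppana and Spencer \cite{ABS}. On spaces of diameter at most $2$, which include all our datasets, the restriction on the range of $f$ has no effect.

\begin{theorem}
\label{th:spr}
The function $\dim_{spr}$ is an intrinsic dimension function. Moreover,
\begin{gather*}
\abs{\spr(X)-\spr(Y)}\le12\,d_{conc}(X,Y),\\
n\le\dim_{spr}(\s^n)\le n+1.
\end{gather*}
For each $\e>0$, the value of $\spr$ on a Euclidean dataset in $\R^D$ of bit length $\ell$ can be found to within $\e$ in time $\ell^{O(1)}\exp\exp(C_\e D)$.
\end{theorem}

\begin{IEEEproof}
Let $0<\e\le1$. The features $\min\{d(\cdot,P),\e\}$ and the bound on deviations from the median give, respectively, the two inequalities
\[\tfrac12\e^2\alpha_X(\e)\le\spr(X)\le\e^2+8\alpha_X(\e).\]
Axiom 1 follows.

Random variables with values in $[-1,1]$ satisfy
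\begin{equation}
\label{eq:var}
\abs{\Var f-\Var g}\le4\,\E\abs{f-g}.
\end{equation}
Suppose $d_{conc}(X,Y)<\delta$. Under suitable parametrizations, each feature $f\colon X\to[-1,1]$ is within $\delta$ of a feature $g$ of $Y$ off a set of measure at most $\delta$. This remains true after $g$ is truncated to $[-1,1]$, and then $\E\abs{f-g}\le3\delta$. By (\ref{eq:var}) and symmetry we obtain the first displayed bound, and Axiom 2.

The Poincar\'e inequality on $\s^n$ reads $\Var f\le\frac1n\E\abs{\nabla f}^2$ \cite{L}, while a coordinate has variance $1/(n+1)$. This gives the second bound, and Axiom 3.

For the algorithm, let $\delta\le\e/8$ be the reciprocal of an integer. Choose greedily a maximal $\delta$-separated set $P\subseteq X$, and a map $p\colon X\to P$ moving points by at most $\delta$. Comparison of volumes gives $\abs P\le(3/\delta)^D$. List all $g\colon P\to\delta\Z\cap[-1,1]$ with
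\[\abs{g(q)-g(q')}\le\|q-q'\|+\delta\qquad(q,q'\in P),\]
and return the largest variance of $g\circ p$. There are at most $(3/\delta)^{\abs P}$ functions to examine.

Rounding a feature $f\colon X\to[-1,1]$ down on $P$ produces such a $g$ with $\abs{f-g\circ p}\le2\delta$. Conversely, given $g$, the same inequality holds for the feature
\[f(x)=\min\Bigl\{1,\ \min_{q\in P}\bigl(g(q)+\|x-q\|\bigr)\Bigr\}.\]
By (\ref{eq:var}), the error is at most $8\delta$.
\end{IEEEproof}

For $N$ points and fixed accuracy, this algorithm is polynomial when $D=o(\log\log N)$. We now turn to the lower bounds.

\subsection{From sparse cuts to concentration}
Let $(V,E)$ be a multigraph, and let $A,W\ge1$ and $h\ge2$ be integers. Replace each edge $e$ with a unit interval, parametrized as $e(t)$, $0\le t\le1$. This gives a metric graph $\Gamma$ with path distance $d_\Gamma$, which is infinite between components. Equip it with the measure
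\[\lambda=\Bigl(1-\frac1h\Bigr)\pi+\frac1h\,(\mbox{normalized length}).\]
Set $s=AhW$ and $m=s^2$. Let $Z=\Gamma^m$ carry the measure $\lambda^{\otimes m}$ and the metric
\[d_Z(z,z')=\min_{B\subseteq[m]}\Bigl(\frac{\abs B}{hW}+A^2\max_{i\notin B}d_\Gamma(z_i,z'_i)\Bigr).\]
An empty maximum is $0$, and the triangle inequality follows by taking the union of two sets $B$.

A point of $Z$ is a configuration of $m$ particles. It is cheap to move a few particles anywhere, and also to slide all of them a short way.

\begin{theorem}
\label{th:prod}
(i) If (\ref{eq:no}) holds, every feature of $Z$ has variance at most $2A^2/h$.

(ii) Let $k\ge2$, $0<\e<1$, $R\ge1$ and $\gamma=\e/(1600k)$, and suppose $A\ge4R/\gamma^2$. If some $S$ satisfies (\ref{eq:yes}), then $Z$ is $(k,\e,R)$-split.
\end{theorem}

\begin{IEEEproof}
(i) Put $\beta=1/(hW)$. Let $g\colon\Gamma\to\R$ be Lipschitz along each closed edge, with $\sup g-\inf g\le\beta$. Write $\dot g$ for its derivative along edges, and set $\dot g=0$ at vertices. Applying (\ref{eq:no}) to the sets $S_t=\{v\in V\colon g(v)>t\}$, we get
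\begin{align*}
\E_{\pi\otimes\pi}\abs{g(v)-g(v')}
&=2\int\pi(S_t)(1-\pi(S_t))\,dt\\
&\le\frac{2W}{h\abs E}\sum_{e\in E}\abs{g(e(1))-g(e(0))}\\
&\le2W\int\abs{\dot g}\,d\lambda.
\end{align*}
Two independent samples from $\lambda$ are both vertices, except with probability at most $2/h$. Therefore
\begin{align}
\Var_\lambda g&\le\frac\beta2\,\E_{\lambda\otimes\lambda}\abs{g(x)-g(x')}\nonumber\\
&\le\frac{\beta^2}h+\frac1h\int\abs{\dot g}\,d\lambda.\label{eq:one}
\end{align}

Now let $f$ be a feature of $Z$. In each variable it has oscillation at most $\beta$ and is Lipschitz along edges. Divide $Z$ into the finitely many cells in which each particle either sits at a given vertex or ranges over a given open edge. On a cell, the measure is a multiple of Lebesgue measure, and $f$ is $A^2$-Lipschitz for the supremum norm of the edge parameters. By Rademacher's theorem its partial derivatives satisfy
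\[\sum_{i=1}^m\abs{\dot f_i}\le A^2\quad\mbox{almost everywhere},\]
where $\dot f_i=0$ if the $i$-th particle is at a vertex. The Efron--Stein inequality and (\ref{eq:one}) now give
\[\Var f\le\frac{m\beta^2}h+\frac1h\,\E\sum_i\abs{\dot f_i}\le\frac{2A^2}h.\]

(ii) Let $U\subseteq\Gamma$ consist of $S$, the edges with both ends in $S$, and the halves adjacent to $S$ of the edges crossing the cut. Every path from $U$ to its complement meets the midpoint of a crossing edge. Let $Q$ be the set of points within $R/A^2$ of these midpoints. Since $R/A^2<1/2$, this set contains no vertex, and
\[\lambda(Q)=\frac{\cut(S)}h\cdot\frac{2R}{A^2}\le\frac{4R}{As}\le\frac{\gamma^2}s.\]
Let $F(z)$ and $H(z)$ count the particles of $z$ in $U$ and in $Q$, respectively. Then $\E H\le\gamma^2s$, so $\Pr[H>\gamma s]\le\gamma$.

Suppose $H(z)\le\gamma s$ and $d_Z(z,z')\le R$, and let $B$ attain the minimum defining $d_Z$. Then $\abs B\le Rs/A\le\gamma s$. A particle outside $B$ moves by at most $R/A^2$, so it can enter or leave $U$ only if it starts in $Q$. Consequently
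\begin{equation}
\label{eq:stable}
\abs{F(z)-F(z')}\le2\gamma s.
\end{equation}

The variable $F$ is binomial with parameters $m$ and $p=\lambda(U)$. Both $p$ and $1-p$ are at least $1/80000$, so $\sigma=\sqrt{p(1-p)}\ge1/400$. Let $-\infty=q_0<q_1<\dots<q_k=\infty$ cut the line into intervals of standard normal measure $1/k$. Define $Z_j$ by the conditions
\[H\le\gamma s,\qquad q_{j-1}+\frac{2\gamma}\sigma<\frac{F-mp}{\sigma s}\le q_j.\]
By (\ref{eq:stable}), points of different sets $Z_j$ are more than $R$ apart. The normal density is less than $1/2$, and $s\ge1/\gamma$. So by the Berry--Esseen theorem each $Z_j$ has measure at least
\[\frac1k-\gamma-\frac\gamma\sigma-\frac2{\sigma s}\ge\frac1k-\frac{4\gamma}\sigma\ge\frac{1-\e}k.\]
\end{IEEEproof}

The condition on $A$ in (ii) involves neither $h$ nor $W$. We can thus fix $A$ first, and then make the bound in (i) small by increasing $h$.

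\subsection{Writing a space in binary}
Let $Y$ be a finite set with the uniform measure and with equivalence relations $\sim_1,\dots,\sim_r$. Give the $i$-th relation a \emph{price} $1/t_i$, where $t_i$ is a positive integer. For $I\subseteq[r]$, let $\sim_I$ be the equivalence relation generated by the $\sim_i$ with $i\in I$. In particular, $\sim_\emptyset$ is equality. Assume that $\sim_{[r]}$ has a single class, and define a metric by
\[\rho(y,y')=\min\Bigl\{\sum_{i\in I}\frac1{t_i}\colon y\sim_Iy'\Bigr\}.\]
Note that a relation is paid for once, however often it is used.

\begin{theorem}
\label{th:bin}
Fix $r,t_1,\dots,t_r$, an integer $n\ge1$ and a rational $\delta\in(0,\frac12)$. Given $Y$ as above with $M\ge2$ elements, one can construct in time polynomial in $M$ a binary dataset $X\subseteq\{0,1\}^D$, where $D=O(\log M)$ is a perfect square, and a map $p\colon X\to Y$ with fibres of equal size, such that the following hold.

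(i) For all $x,x'\in X$,
\[d(x,x')\ge(\tfrac12-\delta)\bigl(1-e^{-\rho(p(x),p(x'))}\bigr).\]

(ii) If $f$ is a feature of $X$, its average over fibres, $\bar f$, is a feature of $(Y,\rho)$, and $\Var f\le\Var\bar f+1/(4n)$.
\end{theorem}

\begin{IEEEproof}
We use additive secret sharing \cite{ISN,BL}. For each proper subset $J\subset[r]$, choose a map $c_J\colon Y\to\Z/M\Z$ whose nonempty fibres are the classes of $\sim_J$. Let $\mathcal A$ be the set of all arrays $u=(u_{i,J})$ over $\Z/M\Z$, indexed by the pairs with $i\in[r]\setminus J$. Its size is polynomial in $M$. Call $u$ a \emph{sharing} of $y$ if
\[\sum_{i\notin J}u_{i,J}=c_J(y)\quad\mbox{for every proper }J\subset[r],\]
and call $u_i=(u_{i,J})_{J\not\ni i}$ its $i$-th \emph{share}. All points have the same number of sharings. A sharing determines its point, as one sees by taking $J=\emptyset$. We need two properties.

(a) If sharings of $y$ and $y'$ have the same shares outside $I$, then $y\sim_Iy'$. For proper $I$, the equation with $J=I$ gives $c_I(y)=c_I(y')$. For $I=[r]$ the claim holds by assumption.

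(b) If $y\sim_Iy'$, there is a bijection from the sharings of $y$ to those of $y'$ which alters no share outside $I$. Indeed, for $J\supseteq I$ we already have $c_J(y)=c_J(y')$. For every other $J$, fix some $i\in I\setminus J$ and add $c_J(y')-c_J(y)$ to $u_{i,J}$.

Next we encode arrays by words. Let $\mathcal T=[t_1]\times\dots\times[t_r]$. Let $b$ be the least number of the form $n\abs{\mathcal T}a^2$, with $a$ an integer, such that $b\ge\ln\abs{\mathcal A}/(2\delta^2)$. Then $b=O(\log M)$. There is a map $C\colon\mathcal A\to\{0,1\}^b$ sending distinct arrays to words at normalized distance at least $\frac12-\delta$, and Gilbert's greedy search finds one in polynomial time. Indeed, by Hoeffding's inequality, each chosen word excludes at most a fraction $e^{-2\delta^2b}\le1/\abs{\mathcal A}$ of the $2^b$ candidates.

For $\omega\in\mathcal T$, let $u[\omega]\in\mathcal A$ be obtained from $u$ by keeping the shares with $\omega_i=1$ and setting the others to zero. To an $n$-tuple $(u^1,\dots,u^n)$ of sharings of one and the same point $y$, associate the string
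\[x=\bigl(C(u^j[\omega])\bigr)_{j\in[n],\ \omega\in\mathcal T},\]
and put $p(x)=y$. The blocks with $\omega=(1,\dots,1)$ determine the tuple, so $p$ is well defined and its fibres have equal size. Let $X$ be the set of all these strings. There are at most $\abs{\mathcal A}^n$ of them, and their length is $D=n\abs{\mathcal T}b$, a perfect square.

Suppose sharings $u$ of $y$ and $u'$ of $y'$ differ exactly in the shares from $I$. The fraction of $\omega$ with $u[\omega]\ne u'[\omega]$ is
\begin{equation}
\label{eq:frac}
1-\prod_{i\in I}\Bigl(1-\frac1{t_i}\Bigr).
\end{equation}
By (a) this is at least $1-e^{-\rho(y,y')}$, which proves (i).

The quantity (\ref{eq:frac}) is also at most $\sum_{i\in I}1/t_i$. Applying (b) to each member of a tuple, we get a bijection between the fibres over $y$ and $y'$ that moves every string by at most $\rho(y,y')$. Hence $\bar f$ is a feature. Finally, on a fibre the $n$ sharings are independent, and changing one of them changes $f$ by at most $1/n$. By the Efron--Stein inequality, the variance of $f$ on each fibre is at most $1/(4n)$. This proves (ii).
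\end{IEEEproof}

\subsection{Concentrated or clustered?}
We now combine the two constructions.

\begin{theorem}
\label{th:gap}
Fix $k\ge2$ and a rational $\e\in(0,\frac14]$. There is a polynomial-time map from 3-CNF formulas to binary datasets $X\subseteq\{0,1\}^D$, where $D=O(\log\abs X)$ is a perfect square, with the following properties.
\begin{itemize}
\item If the formula is satisfiable, $X$ is $(k,\e,\frac12-\e)$-split. In $X^\circ$, vectors from different clusters have inner product at most $2\e$.
\item If it is unsatisfiable, $\spr(X)\le\e$ and $\spr(X^\circ)\le2\sqrt\e$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Choose, in this order, a number $R$ with $e^{-(R-1)/2}\le\e$, an integer $A$ as in Theorem \ref{th:prod}(ii), and an integer $h\ge9A^2/\e$. Subsection \ref{ss:cut} supplies a constant $W$ and, for each formula, a multigraph $(V,E)$. Let $Z=\Gamma^m$ be the corresponding space, and put $T=A^2h$. Both $m$ and $T$ are independent of the formula.

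\emph{A finite model of $Z$.} Divide each edge of $\Gamma$ into $T$ equal closed segments, numbered $1,\dots,T$. Let
\[Y=\bigl(V\times E\times\{0,1,\dots,hT-1\}\bigr)^m.\]
For $y=(v_i,e_i,c_i)_{i\le m}\in Y$ and $\xi\in[0,1)^m$, define $z(y,\xi)\in Z$ by
\[z(y,\xi)_i=\begin{cases}e_i\bigl((c_i+\xi_i)/T\bigr),&\mbox{if }c_i<T,\\ v_i&\mbox{otherwise,}\end{cases}\]
and write $z(y)=z(y,0)$. Every configuration of endpoints of segments has the form $z(y)$. For independent uniform $y$ and $\xi$, the point $z(y,\xi)$ has law $\lambda^{\otimes m}$. Also,
\begin{equation}
\label{eq:round}
d_Z(z(y),z(y,\xi))\le A^2/T=1/h.
\end{equation}

Equip $Y$ with the following $r=m+T^m$ equivalence relations.
\begin{itemize}
\item For each $i\in[m]$, a \emph{replacement}, of price $1/(hW)$. It relates $y$ and $y'$ if they agree outside coordinate $i$.
\item For each $a\in[T]^m$, a \emph{slide}, of price $1/h$. It relates $y$ and $y'$ if, for every $i$, the points $z(y)_i$ and $z(y')_i$ coincide or are joined by a path of segments all numbered $a_i$.
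\end{itemize}
The replacements together link any two elements, so the metric $\rho$ is defined. We claim that
\begin{align}
\rho(y,y')&\le d_Z(z(y),z(y'))+1/h,\label{eq:up}\\
\rho(y,y')&\ge\min\bigl\{A^2,\ \tfrac12d_Z(z(y),z(y'))\bigr\}.\label{eq:low}
\end{align}

To prove (\ref{eq:up}), let $B$ attain the minimum in $d_Z$. The largest displacement outside $B$ is $j/T$ for an integer $j$, so the distance is $\abs B/(hW)+j/h$. Move the particles outside $B$ simultaneously along shortest paths, one segment at a time, letting those that have arrived wait. This takes $j$ slides. Then replace the coordinates in $B$. The element reached has the same configuration as $y'$, so one more slide suffices.

To prove (\ref{eq:low}), suppose $\rho(y,y')<A^2$. Let this value be attained by the replacements indexed by a set $B$, together with $j$ slides. Then $j<T$. A particle outside $B$ either stays fixed or remains in one component of the union of all segments bearing one of at most $j$ given numbers. This union contains no whole edge. So each component is either an interval of length at most $j/T$, or lies within $j/T$ of a single vertex. The particle therefore moves by at most $2j/T$, and
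\[d_Z(z(y),z(y'))\le\frac{\abs B}{hW}+\frac{2j}h\le2\rho(y,y').\]

Now let $X$ and $p$ be given by Theorem \ref{th:bin} with $n=h$ and $\delta=\e/2$. The number and prices of the relations are constants, so the construction takes polynomial time. Since $\abs X\ge\abs Y$, we have $D=O(\log\abs X)$.

\emph{The satisfiable case.} Let $Z_1,\dots,Z_k$ be the clusters from Theorem \ref{th:prod}(ii). Let $Y_j$ consist of those $y$ with $z(y,\xi)\in Z_j$ for some $\xi$. Its measure is at least that of $Z_j$. If $y\in Y_i$ and $y'\in Y_j$ with $i\ne j$, then (\ref{eq:round}) gives $d_Z(z(y),z(y'))\ge R-1$, and (\ref{eq:low}) gives $\rho(y,y')\ge(R-1)/2$. By Theorem \ref{th:bin}(i), the sets $p^{-1}(Y_j)$ are at mutual distances at least $\frac12(1-\e)^2\ge\frac12-\e$. They are the required clusters, and the bound on inner products follows.

\emph{The unsatisfiable case.} Let $f$ be a feature of $X$. Define a feature of $Z$ by
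\[g(z)=\min_{y\in Y}\bigl(\bar f(y)+d_Z(z(y),z)\bigr).\]
As $\bar f$ is $1$-Lipschitz for $\rho$, inequality (\ref{eq:up}) yields
\[\bar f(y)-1/h\le g(z(y))\le\bar f(y).\]
With (\ref{eq:round}), this gives $\abs{\bar f(y)-g(z(y,\xi))}\le2/h$. By Theorems \ref{th:bin}(ii) and \ref{th:prod}(i),
\[\Var f\le\frac1{4h}+2\Var g+\frac8{h^2}\le\frac{9A^2}h\le\e.\]

Finally, let $f$ be a feature of $X^\circ$, viewed as a function on $X$, and let $\Lambda>0$. The function
\[f_\Lambda(x)=\min_{x'\in X}\bigl(f(x')+\Lambda d(x,x')\bigr)\]
is $\Lambda$-Lipschitz for the Hamming distance $d$. Since $2\sqrt d\le\Lambda d+1/\Lambda$, we have $0\le f-f_\Lambda\le1/\Lambda$. Therefore
\[\sqrt{\Var f}\le\Lambda\sqrt\e+\frac1{2\Lambda}.\]
Taking $\Lambda=(2\sqrt\e)^{-1/2}$ gives $\Var f\le2\sqrt\e$.
\end{IEEEproof}

\begin{remark}
The right angle is the exact threshold. Suppose a Euclidean dataset has two clusters of measure at least $1/3$, and all inner products between them are at most $-c<0$. Their barycentres $b_1,b_2$ satisfy
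\[\|b_1-b_2\|^2\ge-4\langle b_1,b_2\rangle\ge4c.\]
Hence the top eigenvalue of the covariance matrix is at least $4c/9$. This eigenvalue never exceeds $\spr$. So principal component analysis tells such datasets from those with $\spr\le c/9$ in polynomial time.
\end{remark}

\begin{remark}
The concentrated datasets of Theorem \ref{th:gap} are not concentrated merely because they are small. Each entry $u_{i,\emptyset}$ of a random sharing is uniform. So two independent points of $X$ differ in all their $rh$ shares, except with probability at most $rh/\abs Y$. This is at most $1/4$, because $r\le2T^m$ and $\abs Y\ge(2hT)^m$. The prices add up to more than $R$, so by (\ref{eq:frac}) the median distance in $X$ is at least $\frac12-\e$. Normalizing by the characteristic size, as in \cite{Pe07}, thus changes the scale only by a bounded factor.
\end{remark}

\subsection{The complexity of an arbitrary dimension function}
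In the next theorem, $\ell$ is the bit length of a dataset with $N$ points and $D$ coordinates.

\begin{theorem}
\label{th:main}
Let $\partial$ be any function satisfying Axiom 1. There is a $K<\infty$ such that, for every finite $L>K$, the problem of telling $\partial(X)\le K$ from $\partial(X)\ge L$ has the following properties.

(i) It is NP-hard for binary datasets, and also for Euclidean datasets of unit vectors, even when $D=O(\log N)$.

(ii) Suppose that, for some $\delta>0$, satisfiability of 3-CNF formulas of length $n$ cannot be decided in time $\exp O(n^\delta)$. Then there is a $c>0$ such that the problem cannot be solved, for either kind of dataset, in time $\ell^{O(1)}\exp\exp(cD)$.

(iii) If $L$ is large enough, there is a $C$ such that the problem can be solved for all Euclidean datasets in time $\ell^{O(1)}\exp\exp(CD)$.
\end{theorem}

\begin{IEEEproof}
By Axiom 1 and Theorem \ref{th:spr}, every sequence of spaces satisfies
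\begin{equation}
\label{eq:equiv}
\partial(X_n)\to\infty\iff\spr(X_n)\to0.
\end{equation}
In particular,
\[K=\sup\{\partial(X)\colon\spr(X)\ge9/1024\}\]
is finite. If $X$ is $(2,\frac14,\frac14)$-split and $P$ is one of its clusters, the feature $\min\{d(\cdot,P),\frac14\}$ has variance at least $(3/8)^2/16=9/1024$. So $\partial(X)\le K$ for every such space.

Given $L$, by (\ref{eq:equiv}) there is a rational $\e\in(0,\frac14]$ such that $\spr(X)\le2\sqrt\e$ implies $\partial(X)\ge L$. Apply Theorem \ref{th:gap} with this $\e$ and $k=2$. Both $\partial(X)$ and $\partial(X^\circ)$ are at most $K$ if the formula is satisfiable, and at least $L$ otherwise. This proves (i).

For formulas of length $n\ge2$, the reduction has $\ell=n^{O(1)}$ and $D\le C_0\ln n$ with a constant $C_0$. Taking $c=\delta/C_0$ proves (ii).

By (\ref{eq:equiv}), there is a $\kappa>0$ such that $\partial(X)\le K$ implies $\spr(X)\ge\kappa$. Also by (\ref{eq:equiv}), if $L$ is large enough then $\partial(X)\ge L$ implies $\spr(X)\le\kappa/2$. The algorithm of Theorem \ref{th:spr}, run with accuracy $\kappa/5$, proves (iii).
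\end{IEEEproof}

Thus, unless $\mathrm P=\mathrm{NP}$, no intrinsic dimension function can be approximated in polynomial time within any constant factor, even on Euclidean data. The hypothesis in (ii) follows from the Exponential Time Hypothesis.

\subsection{Distance to a principal manifold}
The conclusion of \cite{Pe07} proposes to estimate the Gromov distance from a dataset to a $k$-point space. In the worst case no nontrivial estimate is feasible, whatever the target.

\begin{theorem}
Fix any space $Y_0$ and any $\e\in(0,\frac12)$. For finite spaces $X'$ with rational distances and masses, it is NP-hard to tell $d_{conc}(X',Y_0)\le\e$ from $d_{conc}(X',Y_0)\ge1-\e$.
\end{theorem}

\begin{IEEEproof}
Fix a finite rational space $Y_1$ within $\e/2$ of $Y_0$. Fix also a ball in $Y_0$, of radius $\Delta$ say, with measure at least $1-\e/2$. Choose an integer $k$, and then a rational $\e'\in(0,\frac14]$, so that
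\[\frac{2\Delta+3}k+\e'<\frac\e2,\qquad16k^2\e'<\Bigl(\frac\e2\Bigr)^3.\]
Let $X$ come from Theorem \ref{th:gap} with parameters $k,\e'$. Give $X'=Y_1\times X$ the product measure and the metric $d_{Y_1}+4k\,d_X$.

Suppose the formula is unsatisfiable. Averaging a feature of $X'$ over $X$ gives a feature of $Y_1$, with mean square error at most $16k^2\e'$. By Chebyshev's inequality the two are within $\e/2$ in $\mathrm{me}_1$. Every feature of $Y_1$ is also a feature of $X'$. Hence $d_{conc}(X',Y_1)\le\e/2$, and $d_{conc}(X',Y_0)\le\e$.

Suppose the formula is satisfiable. Then $X'$ is $(k,\e',k)$-split. The function equal to $j$ on the $j$-th cluster is $1$-Lipschitz, and so extends to a feature $f$. By the choice of $k$ and $\e'$, it falls in any given interval of length $2\Delta+2$ with probability less than $\e/2$. Every feature $g$ of $Y_0$ falls in some interval of length $2\Delta$ with probability at least $1-\e/2$. So $\Pr[\abs{f-g}\le1]<\e$ under any parametrizations, and $\mathrm{me}_1(f,g)\ge1-\e$.
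\end{IEEEproof}

\subsection{Some related work}
The first three items below concern particular invariants, whereas Theorem \ref{th:main} concerns all solutions of the first axiom. The last item records the sources of our methods.

$\bullet$ \emph{Exact computation.} Pestov \cite{Pe08} notes that computing the separation distance of a finite metric space is NP-hard. Farhadi et al.\ \cite{FLST} prove NP-hardness for the spread constant. Naor \cite{Na} discusses logarithmic approximations of the latter and raises the question of its approximability.

$\bullet$ \emph{Restricted features.} Hanika et al.\ \cite{HSS} obtain a dimension function by integrating the observable diameter, so the bare existence of a solution was known. Their function becomes feasible for suitable small families of features; see also \cite{SHS}. The axiom of concentration then refers to that family only, so there is no conflict with our results.

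$\bullet$ \emph{The dimensionality of Ch\'avez et al.} This quantity \cite{CNBYM} is cheap to compute, and is shown in \cite{Pe07} to be large on some families that are not L\'evy. By Theorem \ref{th:main}, no efficient modification of it satisfies Axiom 1, unless $\mathrm P=\mathrm{NP}$.

$\bullet$ \emph{Methods.} Bonnet \cite{Bo} applies Cartesian powers to the graphs of Theorem \ref{th:cut} in order to study width parameters. Passing from a Cheeger inequality to concentration on a product is a classical theme \cite{BH}. Efron--Stein estimates are combined with gradient bounds for Lipschitz functions in the vertex cover reduction \cite{OAIvc}. The sharing scheme in Theorem \ref{th:bin} is standard \cite{ISN,BL}. Passing to a larger space over a graph in order to gain Hilbertian coordinates is in the spirit of the homology covers of \cite{AGS}.

\section{Conclusions}

Pestov's axioms have solutions, although the concentration dimension is not among them. For every solution, separating low values from sufficiently high ones on Euclidean data is NP-hard. Under a standard hypothesis, the best running time is doubly exponential in the number of coordinates. The first axiom alone is responsible for this. A dimension that is feasible on all high-dimensional data must therefore weaken that axiom, for instance by restricting the features as proposed in \cite{Pe07,HSS}.

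These are worst-case results, and the exponents in our reduction are very large. Two questions seem natural. How wide can the gap in Theorem \ref{th:main} be made for $\dim_{spr}$ when $L$ is allowed to grow with $N$? And can any nonconstant function satisfying only the second axiom be approximated in polynomial time?

\end{document}
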